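# A Short Proof, with a Corrected Constant, of the Rate Region Theorem for Dynamic Channel Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-Weight scheduling needs channel reports, and every report shortens the time left for data. The SDF algorithm of Karaca, Sarikaya, Ercetin, Alpcan and Boche collects reports only from the user with the longest queue and from users with a better channel. Their main theorem concerns $N>3$ users with independent homogeneous channels. It says that a constant $\epsilon$, computed from the mean number of silent users, is positive, that SDF expands the rate region of full probing, and that the expansion factor is $1+\epsilon$. We prove the first two assertions, for i.i.d. arrivals of finite variance, by counting pairs of users and exchanging two channels. The third assertion is false as printed: it fails for every uniform distribution on two or more rates. Our argument gives the exact factor in its place. For a fixed channel distribution, the relative error of $\epsilon$ is exponentially small in $N$.

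## I. Introduction

A base station that knows all channel states can stabilize every load inside its rate region by serving the user with the largest product of backlog and rate [1], [2]. This knowledge has a price. If one report occupies a fraction $\beta$ of a slot, then hearing from all $N$ users leaves only $1-\beta N$ for data.

Karaca et al. [3] reduce this loss with the Scheduling and Dynamic Feedback (SDF) algorithm, which finds the Max-Weight user while a random number $M$ of users stay silent. They define

$$\epsilon=\frac{\beta\,(\mathbf E[M]-1)}{1-\beta N}.\tag{1}$$

Their main result [3, Theorem 10] asserts, for homogeneous channels and $N>3$, that $\epsilon>0$, that SDF expands the rate region, and that the relative increase equals $\epsilon$.

We work in their model, with channels independent across users and slots. We make explicit that arrivals have finite variance and that signalling fits in a slot. This paper contributes the following.

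- For homogeneous channels and $N>3$, we give a short, self-contained proof that $\epsilon>0$ and that SDF expands the rate region. The same proof determines the exact increase (Theorem 3).
- We show that the remaining clause, that the increase equals $\epsilon$, is false in general. In (1), the mean of $M$ must be replaced by a weighted mean. We also bound the error of (1) in the same setting (Proposition 4).
- For non-homogeneous channels, we show that the region expands if each user has the top rate with probability greater than $1/(N-1)$ (Theorem 5).

Section II reviews earlier work, and Sections III and IV describe the model and the algorithm. Sections V and VI treat homogeneous and non-homogeneous channels. Section VII gives a counterexample that can be checked by hand, and Section VIII concludes. The main theorem depends only on Lemmas 1 and 2.

## II. Related Works

**Scheduling with costly feedback:** Max-Weight and its quadratic drift analysis are due to Tassiulas and Ephremides [1], [2]. Charging a fixed fraction of the slot per probe follows Chaporkar et al. [4]. Gesbert and Alouini [5] studied feedback restricted to users above a threshold. The passage from a bound on weighted service to a fraction of the rate region is standard, and [3] quotes it from Eryilmaz, Srikant and Perkins [6]. We prove what we need of it in Lemma 1.

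**Analysis of SDF:** The algorithm, the comparison of the functions $f_s$ and $f_m$ below, and the condition $N>3$ all come from [3]. The proof there uses five lemmas. It computes $\mathbf E[M]$, evaluates it for uniform channels, proves convexity through a Hessian, solves a linear system for the minimizer, and proves monotonicity in the number of states before taking a limit. The pair count (6) below replaces all of these steps.

To pass from $\mathbf E[M]$ to the rate region, [3, Theorem 6] assumes that conditioning on $M$ does not change the mean of the largest weighted rate (see the display after its equation (11)). This fails in general, and our Lemma 2 takes the place of that step. The abstract of the journal article [7] announces a result of the same form. We have not checked the proofs in [7], and our correction refers to [3].

**Exchange arguments:** Swapping the channels of two statistically identical users is a familiar device in symmetric queueing systems [2]. Lemma 2 is an elementary rearrangement inequality of the kind studied in [8]. We know of no earlier application of it to SDF.

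## III. System Model

One base station serves $N$ users in slots of unit length. The rate $R_n(t)$ of user $n$ takes values $r_1>\dots>r_L\ge0$, where $L\ge2$, with positive probabilities $p^n_1,\dots,p^n_L$. Rates are independent across users and slots. The channels are *homogeneous* if $p_k^n=p_k$ for all $n$, and *uniform* if moreover $p_k=1/L$.

The arrival vectors $A(t)\ge0$ are i.i.d. and independent of the channels. They have mean $\lambda$ and finite second moments.

### A. Channel Probing Model

Each report or broadcast takes time $\beta>0$. We assume $\beta(N+1)\le1$, so that the signalling of SDF always fits in a slot. In the remaining time the base station serves at most one user whose rate it has learned. The service $D_n(t)$ is the remaining time multiplied by $R_n(t)$ for that user, and is zero for the others. Queues start empty and obey

$$Q(t+1)=[Q(t)+A(t)-D(t)]^+.\tag{2}$$

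The network is *stable* if $\limsup_{t}\frac1t\sum_{\tau<t}\sum_n\mathbf E[Q_n(\tau)]<\infty$.

**Definition.** The region $\Lambda_f$ is the closure of the set of $\lambda$ stabilized by some policy that probes all users in every slot. The region $\Lambda_s$ is the closure of the set of $\lambda$ stabilized by SDF. The *increase in rate region* is

$$\epsilon^*=\sup\{\delta:(1+\delta)\Lambda_f\subseteq\Lambda_s\}.$$

## IV. Scheduling and Dynamic Feedback (SDF) Algorithm

For $x\in\mathbb R_+^N$, let $i(x)$ be the index of a largest coordinate, with ties broken by any fixed rule.

> **SDF Algorithm** [3].
>
> *(1) Probing decision:* Probe user $i=i(Q(t))$ and broadcast $R_i(t)$. Every user $j$ with $R_j(t)>R_i(t)$ then reports.
>
> *(2) Scheduling decision:* Among $i$ and the users who reported, serve one that maximizes $Q_n(t)R_n(t)$.

**Intuition:** A silent user has neither a longer queue nor a higher rate than user $i$. Hence the served user maximizes $Q_n(t)R_n(t)$ over all $N$ users.

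### A. Analysis of SDF Algorithm

Let $R=(R_1,\dots,R_N)$ be the rates in one slot, and put

$$W_x=\max_n x_nR_n,\qquad M_a=\#\{j\ne a:R_j\le R_a\}.$$

If user $a$ is probed first, then $M_a$ users are silent. Thus the variable in (1) is $M=M_{i(Q(t))}$. After the probe, the broadcast and $N-1-M_a$ further reports, the time left for data is

$$T_a=1-\beta N+\beta(M_a-1).\tag{3}$$

Define

$$f_m(x)=(1-\beta N)\,\mathbf E[W_x],\qquad f_s(x)=\mathbf E[T_{i(x)}W_x].\tag{4}$$

These are the values of $\mathbf E[Q(t)\cdot D(t)\mid Q(t)=x]$ under Max-Weight with full probing and under SDF, respectively. The following standard facts do not need homogeneity.

**Lemma 1.** *Let $x\in\mathbb R_+^N$ and $\kappa>0$.*

*(a) If a policy stabilizes $\lambda$ and $\mathbf E[x\cdot D(t)]\le c$ for all $t$, then $x\cdot\lambda\le c$.*

*(b) $\max_{\lambda\in\Lambda_f}x\cdot\lambda=f_m(x)$.*

*(c) If $f_s\ge\kappa f_m$ on $\mathbb R_+^N$, then $\kappa\Lambda_f\subseteq\Lambda_s$.*

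*Proof.* By (2), $\mathbf E[x\cdot Q(t)]\ge t(x\cdot\lambda-c)$, which gives (a).

Next, a policy stabilizes $\lambda$ whenever, for some $\gamma>0$ and all $t$,

$$\mathbf E[Q(t)\cdot(D(t)-\lambda)\mid Q(t)]\ge\gamma\sum_nQ_n(t).\tag{5}$$

Indeed, squaring (2) then gives $\mathbf E\|Q(t+1)\|^2-\mathbf E\|Q(t)\|^2\le C-2\gamma\sum_n\mathbf E[Q_n(t)]$ for a constant $C$, and we sum over $t$.

(b) Full probing has $x\cdot D(t)\le(1-\beta N)W_x$, so (a) gives the upper bound. The rule that always serves a maximizer of $x_nR_n$ has a mean service vector $\sigma$ with $x\cdot\sigma=f_m(x)$. It satisfies (5) at load $\rho\sigma$ for every $0<\rho<1$, since queues with $\sigma_n=0$ stay empty. So $\sigma\in\Lambda_f$.

(c) Let $\lambda\in\Lambda_f$ and $0<\rho<\kappa$. By (b), for every $Q\in\mathbb R_+^N$,

$$f_s(Q)-\rho\,Q\cdot\lambda\ge(\kappa-\rho)f_m(Q)\ge(\kappa-\rho)\frac{1-\beta N}{N}\sum_nQ_n\mathbf E[R_n].$$

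Thus SDF satisfies (5) at load $\rho\lambda$. Let $\rho\uparrow\kappa$. ∎

## V. Performance of SDF with Homogeneous Channels

A user chosen at random would, on average, silence at least half of the others. The next lemma shows that the user with the longest queue does at least as well, even when slots are weighted by $W_x$.

**Lemma 2.** *If channels are homogeneous and $x_a\ge x_b$, then $\mathbf E[M_aW_x]\ge\mathbf E[M_bW_x]$.*

*Proof.* Exchange $R_a$ and $R_b$. This preserves the law of $R$, interchanges $M_a$ and $M_b$, and turns $W_x$ into some $W_x'$. Therefore

$$2\,\mathbf E[(M_a-M_b)W_x]=\mathbf E[(M_a-M_b)(W_x-W_x')].$$

If $R_a\ge R_b$, then $M_a\ge M_b$. Also $W_x\ge W_x'$, because $x_aR_a$ is at least both $x_aR_b$ and $x_bR_a$. If $R_a\le R_b$, both inequalities are reversed. So the product on the right is never negative. ∎

**Theorem 3.** *In the model of Section III, let the channels be homogeneous and $N>3$. Put*

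$$\epsilon_0=\frac{\beta(N-3)}{2(1-\beta N)}>0.$$

*(i) The constant (1) is positive: $\epsilon\ge\epsilon_0$.*

*(ii) SDF expands the rate region: $(1+\epsilon_0)\Lambda_f\subseteq\Lambda_s$.*

*(iii) The increase in rate region is exactly*

$$\epsilon^*=\frac{\beta(\mu-1)}{1-\beta N},\qquad\text{where}\quad\mu=\inf_{x\in\mathbb R_+^N\setminus\{0\}}\frac{\mathbf E[M_{i(x)}W_x]}{\mathbf E[W_x]}.$$

*Proof.* In each pair of users, at least one would silence the other. Hence

$$\frac1N\sum_aM_a\ge\frac1N\binom N2=\frac{N-1}2.\tag{6}$$

(i) All $M_a$ have the same mean, and $Q(t)$ is independent of $R(t)$. So (6) gives $\mathbf E[M]\ge(N-1)/2$.

(ii) By Lemma 2 and (6),

$$\mathbf E[M_{i(x)}W_x]\ge\frac1N\sum_a\mathbf E[M_aW_x]\ge\frac{N-1}2\,\mathbf E[W_x].$$

By (3) and (4), this says that $f_s\ge(1+\epsilon_0)f_m$. Apply Lemma 1(c).

(iii) By (3) and (4), $\kappa:=\inf_{x\ne0}f_s(x)/f_m(x)$ equals $1+\beta(\mu-1)/(1-\beta N)$. Lemma 1(c) gives $\kappa\Lambda_f\subseteq\Lambda_s$.

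Conversely, fix $x$. Under SDF we have $x\cdot D(t)\le T_aW_x$, where $a=i(Q(t))$ is independent of $R(t)$. Lemma 2 gives $\mathbf E[T_aW_x]\le f_s(x)$ for every fixed $a$. Hence $x\cdot\lambda\le f_s(x)$ on $\Lambda_s$, by Lemma 1(a). If $(1+\delta)\Lambda_f\subseteq\Lambda_s$, Lemma 1(b) now gives $(1+\delta)f_m(x)\le f_s(x)$ for all $x$. So $1+\delta\le\kappa$. ∎

This completes the proof of the main theorem. It uses only that $R(t)$ is i.i.d. over slots with a law invariant under permutations of the users. It therefore also covers exchangeable channels that are correlated across users.

We now return to independent channels and compare $\epsilon^*$ with $\epsilon$. By (3), $1+\epsilon$ is exactly the factor by which SDF lengthens the mean data time. Throughput can grow by a smaller factor, because some of the extra time falls in slots where every channel is poor.

**Proposition 4.** *In the model of Section III, let the channels be homogeneous and $N>3$.*

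*(a) If the channels are uniform, then $\epsilon^*<\epsilon$. Thus SDF does not support $(1+\epsilon)\Lambda_f$.*

*(b) For every channel distribution, $\left|\epsilon^*/\epsilon-1\right|\le3/(e^{Np_1^2}-1)$.*

*Proof.* (a) Take $x=(1,\dots,1)$, so that $W_x=\max_nR_n$ is symmetric in the users. Let $m_n$ be the mean of the maximum of $n$ independent rates. For $j\ne a$,

$$\mathbf 1\{R_j\le R_a\}+\mathbf 1\{R_a\le R_j\}=1+\mathbf 1\{R_j=R_a\}.$$

A tie has probability $1/L$. Given a tie, the common rate is uniform and independent of the other $N-2$ rates. By symmetry,

$$\mathbf E[M]=\frac{N-1}2\Big(1+\frac1L\Big),\qquad\frac{\mathbf E[M_aW_x]}{\mathbf E[W_x]}=\frac{N-1}2\Big(1+\frac{m_{N-1}}{L\,m_N}\Big).\tag{7}$$

Since $L\ge2$, we have $m_{N-1}<m_N$, and so $\mu<\mathbf E[M]$.

Part (b) is proved in the Appendix. ∎

By (7), $\epsilon\to\epsilon_0$ for uniform channels as $L\to\infty$. Hence no larger constant depending only on $N$ and $\beta$ can replace $\epsilon_0$ in Theorem 3(ii).

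## VI. Performance of SDF with Non-homogeneous Channels

Without symmetry, the slots in which the longest queue has the top rate already give a bound. This yields the large-$N$ case of [3, Theorem 14]. We do not treat its case $L\to\infty$.

**Theorem 5.** *In the model of Section III, suppose that $p_1^n\ge p$ for all $n$ and that $(N-1)p>1$. Then both $\epsilon$ and $\epsilon^*$ are at least $\beta((N-1)p-1)/(1-\beta N)>0$.*

*Proof.* Let $i=i(x)$. With probability at least $p$ we have $R_i=r_1$. On that event $M_i=N-1$, and $W_x$ takes its largest possible value $x_ir_1\ge\mathbf E[W_x]$. Hence $\mathbf E[M_i]\ge(N-1)p$ and $\mathbf E[M_iW_x]\ge(N-1)p\,\mathbf E[W_x]$. Use (1) for $\epsilon$, and (3), (4) and Lemma 1(c) for $\epsilon^*$. ∎

## VII. Numerical Results

The failure of the factor $1+\epsilon$ can be checked by hand. Take $N=4$, $\beta=1/10$, and equally likely rates $2$ and $1$. Then $\mathbf E[M]=9/4$ and $\epsilon=5/24$. By Lemma 1(b), the largest total load in $\Lambda_f$ is $\frac6{10}\cdot\frac{31}{16}=\frac{93}{80}$. So $(1+\epsilon)\Lambda_f$ contains a vector of total load $899/640$.

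Now consider SDF. If the first user probed has rate $2$, the service is $0.8\cdot2=1.6$. Otherwise $0,1,2,3$ further users report, with probabilities $\frac18,\frac38,\frac38,\frac18$. The service is then at most $0.8,\,1.4,\,1.2,\,1.0$, respectively, and these bounds have mean $1.2$. By Lemma 1(a), every vector in $\Lambda_s$ has total load at most

$$\frac{1.6+1.2}{2}=\frac{896}{640}<\frac{899}{640}.$$

## VIII. Conclusion

With homogeneous channels and more than three users, SDF expands the rate region for two reasons. An average user silences at least half of the others, and the longest queue is at least as good a first probe as an average user. The same comparison gives the exact increase. The constant in [3] measures the gain in mean data time. It can exceed the gain in rate region, but for a fixed channel distribution their relative difference is exponentially small in $N$.

## Appendix: Proof of Proposition 4(b)

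Fix $x\ne0$, and write $i=i(x)$, $W=W_x$ and $K=N-1-M_i$. Put $q=1-p_1$ and $\eta=e^{-Np_1^2}$. For $j\ne i$ let $\theta=\Pr[R_j>R_i]\le\frac12$, so that $\mathbf E[K]=(N-1)\theta$.

*Lower bound on $\mu$.* We claim that for every $u\ge0$,

$$\mathbf E[K\,\mathbf 1\{W>u\}]\le\frac{\mathbf E[K]\,\Pr[W>u]}{1-\eta}.\tag{8}$$

Let $B=\{W\le u\}=\bigcap_n\{x_nR_n\le u\}$ and $J=\{n:x_nr_1>u\}$. If $J$ is empty, both sides of (8) vanish. If $\Pr[B]\le\eta$, the right side is at least $\mathbf E[K]$, and (8) holds.

In the remaining case, $i\in J$ and $\eta<\Pr[B]\le q^{|J|}\le e^{-p_1|J|}$. So at least $Nq$ users lie outside $J$. Given $B$, the rates remain independent, and those outside $J$ keep their original law. The rate $R_i$ is conditioned on $R_i\le u/x_i$, where $u/x_i<r_1$. Since $r\mapsto\Pr[R_j>r]$ is nonincreasing, each $j\notin J$ satisfies

$$\Pr[R_j>R_i\mid B]\ge\Pr[R_j>R_i\mid R_i<r_1]=\theta/q.$$

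Thus $\mathbf E[K\mid B]\ge N\theta\ge\mathbf E[K]$. This gives $\mathbf E[K\mathbf 1_{B^c}]\le\mathbf E[K]\Pr[B^c]$ and proves (8).

Integrating (8) over $u$ yields $\mathbf E[KW]\le\mathbf E[K]\,\mathbf E[W]/(1-\eta)$. Since $x$ was arbitrary,

$$\mu\ge\mathbf E[M]-\frac{N-1}2\cdot\frac{\eta}{1-\eta}.$$

*Upper bound on $\mu$.* Take $x=(1,\dots,1)$ and $B=\{W<r_1\}$. Then $\Pr[B]=q^N\le\eta$, and $\mathbf E[K\mid B]\le(N-1)/2$ by symmetry. Outside $B$ we have $W=r_1\ge\mathbf E[W]$, so

$$\frac{\mathbf E[KW]}{\mathbf E[W]}\ge\mathbf E[K\mathbf 1_{B^c}]\ge\mathbf E[K]-\frac{N-1}2\,\eta.$$

Hence $\mu\le\mathbf E[M]+(N-1)\eta/2$.

Finally, $\mathbf E[M]-1\ge(N-3)/2$ and $N\ge4$, so

$$\left|\frac{\epsilon^*}{\epsilon}-1\right|=\frac{|\mu-\mathbf E[M]|}{\mathbf E[M]-1}\le\frac{N-1}{N-3}\cdot\frac{\eta}{1-\eta}\le\frac{3}{e^{Np_1^2}-1}.\qquad∎$$
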